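\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Audit}{\mathsf{Audit}}

\title{Public Verification of Private Convex Optimization\\ with Sublinearly Many Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claim that a model was trained with differential privacy (DP) is more useful when the public can check it. For stochastic convex optimization with $n$ examples in $d$ dimensions, the cheapest known certificate at near-optimal risk, due to Bell et al., checks $n$ gradients and $d\lceil\log_2 n\rceil$ Gaussian random variables. They asked whether fewer than $n$ gradients can suffice. We give a public-coin protocol that attains the optimal risk and checks only
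\[
O\Big(\min\Big\{\sqrt{nd},\ \epsilon n/\sqrt{\ln(1/\delta)}\Big\}\Big)
\]
gradients and at most $d\log_2\log_2 n$ Gaussians. It applies to every Lipschitz convex loss, differentiable or not. Among protocols that use the loss as a black box, this gradient count is optimal up to a constant when $d\le \epsilon n/\sqrt{\ln(1/\delta)}$, and up to a factor $O(\ln^{1/4}(1/\delta))$ in every dimension when $\delta\le n^{-2}$. The main ingredient is an interactive test of optimality whose acceptance probability decays exponentially with the distance to the minimizer. This decay pays for the privacy lost through errors that are too small to detect reliably.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} limits what a trained model reveals about any one of its training examples. The guarantee is a property of the training procedure, and the people who supply the data do not see that procedure run. Certified DP \citep{bgkw2024} addresses this problem: the trainer commits to the dataset and proves, in zero knowledge, that the released model came from a private mechanism.

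The expensive part of such a proof is evaluating gradients on committed data. \citet{bell2025} showed that in DP stochastic convex optimization (DP-SCO) the proof does not have to replay training. It is enough to check that a few regularized objectives were approximately minimized and that noise was added to each solution. This takes one gradient per example, and in their experiments these $n$ gradients account for nearly all of the verification time. They left open whether one can go below $n$. They also explained why smoothing a non-smooth loss makes their certificate much more expensive.

In this paper we ask \emph{how many gradients a certificate of DP has to check}. Write
\[
\alpha_*=\max\Big\{\frac1{\sqrt n},\ \frac{\sqrt{d\ln(1/\delta)}}{\epsilon n}\Big\},
\qquad
Q_*=\frac{\sqrt d}{\alpha_*}=\min\Big\{\sqrt{nd},\ \frac{\epsilon n}{\sqrt{\ln(1/\delta)}}\Big\}.
\]
Here $\alpha_*$ is the optimal normalized excess risk for DP-SCO \citep{bassily2019,feldman2020}. Our main result is that $O(Q_*)$ gradients are enough.

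\begin{theorem}[Sublinear Convex DP Certification (Informal)]
For every Lipschitz convex loss there is a certified $(\epsilon,\delta)$-DP algorithm with excess risk $O(\alpha_*)$ whose verifier checks $O(Q_*)$ (sub)gradients and at most $d\log_2\log_2 n$ Gaussian random variables (RVs).
\end{theorem}

The count $Q_*$ is $O(\sqrt n)$ in fixed dimension, and it is $o(n)$ in every dimension as soon as $\delta\to0$. Table~\ref{tab:compare} compares the result with previous work. We also show that little room remains for further savings.

\begin{theorem}[Limits of Convex DP Certification (Informal)]
Consider a certified DP protocol that uses the loss as a black box and has excess risk $O(\alpha_*)$. It must check $\Omega(Q_*)$ gradients if $d\le\epsilon n/\sqrt{\ln(1/\delta)}$. For every $d$, it must check $\Omega(Q_*/\ln^{1/4}(1/\delta))$ gradients if $\delta\le n^{-2}$.
\end{theorem}

\begin{table}[t]
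\centering\small
\caption{Certification costs. All rows have excess risk $O(\alpha_*)$, the first up to a $\log\log n$ factor. $C$ is the soundness constant of Definition~\ref{def:cert}. The last two rows are two settings of one protocol.}
\label{tab:compare}
\begin{tabular}{lllll}
\toprule
 & Gradients & Gaussian RVs & $C$ & Lipschitz convex losses\\
\midrule
\citet{bell2025} & $n$ & $d\lceil\log_2 n\rceil$ & $e^\epsilon$ & differentiable\\
This paper & $O(Q_*\sqrt{\ln(4/\epsilon)})$ & $d\log_2\log_2 n$ & $e^\epsilon$ & all\\
This paper & $O(Q_*)$ & $d\log_2\log_2 n$ & $2e^\epsilon$ & all\\
\bottomrule
\end{tabular}
\end{table}

We keep the outer structure of \citet{bell2025}, which is the phased empirical risk minimization (ERM) algorithm of \citet{feldman2020} with a check in each phase. In place of a full gradient, our verifier follows random paths through a tree of partial averages supplied by the prover, and evaluates one gradient at the end of each path. Such a test cannot reliably notice small errors. The obvious remedy is to count the unnoticed error as additional sensitivity. When privacy dominates the risk, however, this requires testing the gradient to accuracy $1/n$, and nothing is saved.

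We instead weigh the prover's gain against its chance of being caught. A prover that shifts its solution by $t$ standard deviations of the noise passes our test with probability at most $e^{-At}$, where $A$ is proportional to the number of paths. A Gaussian that is shifted by $t$ and scaled down by $e^{-At}$ lies almost entirely under the unshifted Gaussian. The test therefore only needs to resolve errors as large as the noise, so its cost at a given risk does not depend on $\epsilon$ or $\delta$.

Two further changes complete the protocol. We handle non-smooth losses by letting the prover average subgradients over nearby points of its choice, of which only the sampled ones are ever committed. We also shrink the noise doubly exponentially from phase to phase, which leaves $\log_2\log_2 n$ phases.

In summary, we contribute:
\begin{enumerate}
\item An optimal-rate DP-SCO algorithm certified with $O(Q_*)$ gradients and $d\log_2\log_2 n$ Gaussian RVs, with no smoothness assumption (Section~\ref{sec:main}).
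\item Matching or nearly matching lower bounds on the number of gradients (Section~\ref{sec:lower}).
\item A certificate for approximate machine unlearning whose gradient count, at a given noise level, does not depend on the size of the retained data (Section~\ref{sec:unlearning}).
\end{enumerate}

\subsection{Related Works}

\paragraph{DP Stochastic Convex Optimization}
\citet{bassily2019} established the optimal rate. \citet{feldman2020} attained it by adding noise to a sequence of increasingly regularized minimizers. Our utility proof is their telescoping argument with a different schedule.

\paragraph{Certifying DP}
We use the framework of \citet{bgkw2024}. \citet{shamsabadi2024} certify DP-SGD one step at a time. The closest work to ours is \citet{bell2025}, whose bound of $n$ gradients is, to our knowledge, the best previously known. \citet{tan2025} also replace a proof of training by a proof of closeness to the optimum. More recently, \citet{ge2026} spot-check iterations of DP-SGD inside trusted hardware. Their protocol tolerates a few unchecked deviations, and their worst-case bound on the privacy loss from these grows with the dataset size.

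\paragraph{Interactive Proofs of Proximity}
Verifying a sum by splitting it and recursing on a random part comes from proofs of proximity for Hamming weight \citep{rvw2013,amir2025}. \citet{couteau2026} obtain optimal query bounds for that problem and apply them to evaluating a fixed model. We use a vector version of this recursion. Those works certify the approximate value of a statistic, whereas we must control the distribution of an output that the prover helps to choose.

\paragraph{Other Techniques We Borrow}
Averages of nearby subgradients go back to \citet{goldstein1977}, and our certificate is a localized form of the accuracy certificates of \citet{nemirovski2010}. Making such an average small by online learning over a ball is an idea used by \citet{cutkosky2023}. Our lower bounds use Assouad's hypercube method and fingerprinting \citep{bun2014,dwork2015}, the latter in the score form of \citet{cai2023}.

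\section{Preliminaries}

Norms are Euclidean, $x_+=\max\{x,0\}$, and $[m]=\{1,\dots,m\}$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/16$. A \emph{loss} is a function $f:\R^d\times\cX\to\R$ that is convex and $L$-Lipschitz in its first argument. It comes with a fixed rule $g(w,x)\in\partial_w f(w,x)$. A \emph{gradient check} is one evaluation of $g$ on committed inputs.

For a distribution $P$ on $\cX$, let $F(w)=\E_{x\sim P}f(w,x)$. We assume that $F$ has a minimizer $w^*$ with $\|w^*-w_0\|\le R$, where $w_0$ and $R$ are public. The \emph{excess risk} of an output $w$ computed from $D\sim P^n$ is $\E F(w)-F(w^*)$.

\begin{definition}[$(\epsilon,\delta)$-DP]
Two datasets in $\cX^n$ are adjacent if they differ in one entry. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.
\end{definition}

An interaction on a committed dataset $D$ produces $\out_D\in\R^d\cup\{\bot\}$, where $\bot$ denotes an abort. Let $\gamma_D=\Pr[\out_D=\bot]$.

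\begin{definition}[Certified DP, after \citealp{bgkw2024,bell2025}]
\label{def:cert}
A Prover and a Verifier form a certified $(\epsilon,\delta)$-DP scheme with constant $C$ if the following hold.
\begin{enumerate}
\item \textbf{Correctness:} if both are honest, the output is $(\epsilon,\delta)$-DP and is never $\bot$.
\item \textbf{Honest-Curator DP:} the view of any Verifier interacting with the honest Prover is $(\epsilon,\delta)$-DP.
\item \textbf{Dishonest-Curator DP:} for any Prover interacting with the honest Verifier, all adjacent $D,D'$ and all events $E$,
\[
\Pr[\out_D\in E]\le e^\epsilon\Pr[\out_{D'}\in E]+\delta+C\max\{\gamma_D,\gamma_{D'}\}.
\]
\end{enumerate}
\end{definition}

We use the same three cryptographic tools as \citet{bell2025}, and we treat them as ideal. A \emph{commitment} fixes a value and hides it from the Verifier. A \emph{zero-knowledge proof} tells the Verifier whether a public predicate holds for committed values, and tells it nothing else. A \emph{Gaussian RV commitment} draws a fresh Gaussian, commits to it, and shows it only to the Prover. Either party may abort at any time, and a failed proof causes an abort. Like the privacy calculation of \citet{bell2025}, our analysis uses exact real arithmetic and continuous Gaussians. Appendix~\ref{app:prelim} states the standard results that we use.

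\section{Black-Box Limits on DP Certification}
\label{sec:lower}

We begin with what no protocol can do. To make the bound as general as possible, we merge the Verifier with the ideal cryptographic tools and charge it only for evaluating the loss.

\begin{definition}[Black-Box Protocol]
In a black-box protocol with $Q$ queries, the Prover receives $f$ and $D$. The Verifier receives $D$ and all of the Prover's messages in the clear, and it may use private coins. It learns about $f$ only through at most $Q$ queries $(w,x)\mapsto(f(w,x),g(w,x))$. The privacy and risk guarantees must hold for every finite domain $\cX$, every loss and every distribution as above.
\end{definition}

This covers our protocol and that of \citet{bell2025}. The lower bound uses only the first and third properties of Definition~\ref{def:cert}.

\begin{theorem}
\label{thm:lower}
Suppose that a black-box protocol with $Q$ queries satisfies Correctness and Dishonest-Curator DP with constant $C$, and has excess risk at most $\alpha LR$, where $\alpha\le1/400$.
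\begin{enumerate}
\item[(i)] With $m=\min\{d,\lfloor(128\alpha)^{-2}\rfloor\}$, we have $Q\ge\sqrt m/(1024(C+1)\alpha)$.
\item[(ii)] For every $K\ge1$ there are $c_K,n_K>0$ such that if $\alpha=K\alpha_*$, $n\ge n_K$ and $\delta\le n^{-2}$, then
\[
Q\ge\frac{c_K\,Q_*}{(C+1)\ln^{1/4}(1/\delta)}.
\]
\end{enumerate}
\end{theorem}

If $d\le\epsilon n/\sqrt{\ln(1/\delta)}$, then $d\le\alpha_*^{-2}$. In that case (i) gives $Q=\Omega(Q_*)$ whenever $\alpha=O(\alpha_*)$ and $C=O(1)$.

The proof is in Appendix~\ref{app:lower}. The cheating Prover simply runs the honest Prover on a slightly different loss. If the Verifier rarely queries a point where the two losses differ, the honest outputs for the two losses must be similarly distributed. We show that accurate outputs cannot be this stable.

\section{DP Convex Optimization with Sublinear Verification}
\label{sec:main}

We now describe the protocol. All of the Verifier's challenges are public coins, so a randomness beacon makes the transcript publicly verifiable in the sense of \citet{bgkw2024}.

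\subsection{Certification in $O(\sqrt d/\alpha)$ Gradients}

For a block of data $S=(x_1,\dots,x_m)$, a center $c$ and $\lambda>0$, define
\begin{equation}
\label{eq:G}
G(w)=\frac1m\sum_{j=1}^m f(w,x_j)+\frac\lambda2\|w-c\|^2,
\qquad w^\circ(S,c,\lambda)=\arg\min_w G(w).
\end{equation}
Algorithm~\ref{alg:main} has a target accuracy $\alpha$ and a soundness parameter $\kappa$, which satisfy
\begin{equation}
\label{eq:alpha}
\max\Big\{\frac1{\sqrt n},\ \frac{40\sqrt{d\ln(1/\delta)}}{\epsilon n}\Big\}\le\alpha\le\frac14,
\qquad 0<\kappa\le\frac12.
\end{equation}
If no such $\alpha$ exists, then releasing $w_0$ already has excess risk at most $LR=O(\alpha_*LR)$.

\begin{algorithm}[t]
\caption{audited phased ERM}
\label{alg:main}
\textbf{Input:} Committed dataset $D$ of size $n$, loss $f$, public $w_0,L,R$, parameters $\alpha,\kappa$
\begin{algorithmic}
\STATE $k=\lceil\log_2\log_2(1/\alpha)\rceil$, \ $A=\sqrt{2\ln(1/\kappa)}$
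\STATE Let $S_1,\dots,S_k$ be consecutive disjoint blocks of $D$, of sizes $n_i=\lfloor n/2^i\rfloor$
\FOR{$i=1,\dots,k$}
\STATE $R_i=2^{\,1-2^i-3i}R$, \ $\sigma_i=\dfrac{R_i}{\sqrt d}$, \ $\lambda_i=\dfrac{4^{i-1}\alpha L}{R_i}$, \ $\rho_i=\dfrac{L}{\lambda_in_i}$, \ $q_i=\Big\lceil\dfrac{8LA}{\lambda_i\sigma_i}\Big\rceil$
\STATE \text{[1]} The Prover commits to an approximation $z_i$ of $w_i^\circ=w^\circ(S_i,w_{i-1},\lambda_i)$, computed as in Lemma~\ref{lem:complete}.
\STATE \text{[2]} The parties run $\Audit(S_i,w_{i-1},z_i;\lambda_i,\rho_i,q_i)$ (Algorithm~\ref{alg:audit}).
\STATE \text{[3]} They make $d$ Gaussian RV commitments to obtain $\xi_i\sim\cN(0,\sigma_i^2I_d)$.
\STATE \text{[4]} They form the commitment to $w_i=z_i+\xi_i$.
\ENDFOR
\STATE \textbf{return} $w_k$, which the Prover opens
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:utility}
Under \eqref{eq:alpha}, the honest execution of Algorithm~\ref{alg:main} has excess risk at most $18\alpha LR$.
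\end{theorem}

The proof is in Appendix~\ref{app:utility}. Phase $i$ contributes a regularization error proportional to $4^iR_{i-1}^2/R_i$, so the relative noise radius $R_i/R$ can be roughly squared in each phase. The factor $4^{i-1}$ in $\lambda_i$ makes both the privacy costs and the numbers $q_i$ decay geometrically.

\begin{theorem}
\label{thm:main}
Under \eqref{eq:alpha}, Algorithm~\ref{alg:main} is a certified $(\epsilon,\delta)$-DP scheme with $C=e^\epsilon+\kappa(1+e^\epsilon)$. It uses at most
\[
\frac{16\sqrt{d\ln(1/\kappa)}}{\alpha}\ \text{ gradient checks}
\qquad\text{and}\qquad
d\log_2\log_2 n\ \text{ Gaussian RV commitments}.
\]
Moreover, for every Prover, even an unbounded one, there is an $(\epsilon,\delta)$-DP mechanism $M$ with values in $\R^d$ such that
\begin{equation}
\label{eq:dom}
\Pr[\out_D\in E]\le\Pr[M(D)\in E]+\kappa\gamma_D
\qquad\text{for all $D$ and all events }E\subseteq\R^d.
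\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The smallest $\alpha$ in \eqref{eq:alpha} gives the optimal risk $O(\alpha_*LR)$. With that $\alpha$, three settings are of interest.
\begin{enumerate}
\item Taking $\kappa=1/2$ gives $C\le2e^\epsilon$ with $O(Q_*)$ gradients.
\item Running at privacy $(\epsilon/2,\delta)$ with $\kappa=\epsilon/4$ gives $C\le e^{\epsilon/2}(1+\epsilon/2)\le e^\epsilon$. This is the constant obtained by \citet{bell2025}, and it takes $O(Q_*\sqrt{\ln(4/\epsilon)})$ gradients.
\item Taking $\kappa=\delta$ costs $O(\min\{\sqrt{nd\ln(1/\delta)},\epsilon n\})$ gradients. By \eqref{eq:dom}, up to probability $\delta$ a cheating Prover can then do no more than withhold outputs of a DP mechanism. Any Prover that sees the model before it is released has that power.
\end{enumerate}

\subsection{Auditing an Approximate Minimizer}

The audit tests whether a committed point $z$ is within distance $\rho$ of $w^\circ=w^\circ(S,c,\lambda)$. Let $r=\rho/4$. For $a$ in the unit ball and $j\in[m]$, define
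\[
h_j(a)=g(z+ra,x_j)+\lambda(z-c),
\qquad
Y_j(a)=\big(h_j(a),\ \ip{h_j(a)}{a}\big)\in\R^d\times\R.
\]
If $\|z-c\|\le L/\lambda$, then every $Y_j(a)$ lies in the convex set $\cK=\{(h,s):\|h\|\le2L,\ |s|\le2L\}$. The Prover claims to know offsets $a_1,\dots,a_T$ for which the average of $Y_j(a_t)$ over all $t$ and $j$ passes the test in step [1] of Algorithm~\ref{alg:audit}. For $T=1$ and $a_1=0$, this is the usual claim that the gradient of $G$ at $z$ is small.

\begin{algorithm}[t]
\caption{$\Audit(S,c,z;\lambda,\rho,q)$; all proofs are in zero knowledge}
\label{alg:audit}
\textbf{Input:} Committed $S,c,z$, public $\lambda,\rho,q$. Set $r=\rho/4$ and $T=\lceil8L^2/(\lambda r)^2\rceil$.
\begin{algorithmic}
\STATE \text{[1]} The Prover commits to $\bar y=(\bar h,\bar s)$ and proves that $\|z-c\|\le L/\lambda$, \ $\bar y\in\cK$, \ and $\|\bar h\|+\bar s_+\le3\lambda r$.
\FOR{each of $q$ walks, run in parallel with independent coins}
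\STATE \text{[2]} $(t,y)\leftarrow\mathsf{Descend}([T],\bar y)$.
\STATE \text{[3]} The Prover commits to $a$ and proves that $\|a\|\le1$.
\STATE \text{[4]} $(j,y)\leftarrow\mathsf{Descend}([m],y)$.
\STATE \text{[5]} The Prover proves that $y=Y_j(a)$. This is the walk's only gradient check.
\ENDFOR
\end{algorithmic}
\textbf{Subroutine} $\mathsf{Descend}(I,y)$, for a public interval $I$ and a committed claim $y$:
\begin{algorithmic}
\WHILE{$|I|>1$}
\STATE Split $I$ into intervals $I_0,I_1$ of sizes $\lceil|I|/2\rceil$ and $\lfloor|I|/2\rfloor$.
\STATE The Prover commits to $y_0,y_1$ and proves that $y_0,y_1\in\cK$ and $|I_0|y_0+|I_1|y_1=|I|y$.
\STATE The Verifier then announces $b\in\{0,1\}$, drawn with probability $|I_b|/|I|$. Set $(I,y)\leftarrow(I_b,y_b)$.
\ENDWHILE
\STATE \textbf{return} the element of $I$, and $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Completeness]
\label{lem:complete}
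With $2Tm$ subgradient evaluations, a deterministic Prover can compute $z$ with $\|z-w^\circ\|\le\rho$ and pass the audit for every sequence of challenges.
\end{lemma}

\begin{lemma}[Soundness]
\label{lem:sound}
For every committed $z$ and every value of $T\ge1$, any Prover passes the audit with probability at most
\[
\exp\Big(-\frac{q\lambda}{8L}\big(\|z-w^\circ\|-\rho\big)_+\Big).
\]
\end{lemma}

The next lemma turns this exponential decay into a statement about the distribution of the output.

\begin{lemma}[Damped Gaussian Shift]
\label{lem:damp}
Let $\varphi_z$ be the density of $\cN(z,\sigma^2I_d)$. If $A\ge1$ and $0\le p\le e^{-A\|z-z'\|/\sigma}$, then
\[
\int(p\varphi_z-\varphi_{z'})_+\le e^{-A^2/2}(1-p).
\]
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:complete}--\ref{app:damp}. We apply Lemma~\ref{lem:damp} with $p$ the probability of passing the audit and $z'$ the point nearest to $z$ in the ball of radius $\rho$ around $w^\circ$. The output mass that a well-behaved Prover could not have produced is then at most $\kappa=e^{-A^2/2}$ times the probability of being caught.

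\section{Convex Machine Unlearning with Sublinear Verification}
\label{sec:unlearning}

\citet{bell2025} certify a variant of descent-to-delete \citep{neel2021} with one gradient per retained example. The audit reduces this cost as well.

Suppose that training on a dataset $D$ returns $\mathsf{Train}(D)=z+\cN(0,\sigma^2I_d)$ for some $z$ within $\rho$ of $w^\circ(D,0,\lambda)$, where $\sigma=4\rho\sqrt{\ln(1/\delta)}/\epsilon$. To unlearn down to a nonempty retain set $D'$, the Prover commits to a new point $z$ and passes $\Audit(D',0,z;\lambda,\rho,q)$. It then releases $z$ plus committed $\cN(0,\sigma^2I_d)$ noise.

\begin{theorem}
Let $0<\kappa\le1/2$ and $q=\lceil8L\sqrt{2\ln(1/\kappa)}/(\lambda\sigma)\rceil$. The protocol uses $q$ gradient checks and $d$ Gaussian RVs, and the honest Prover is always accepted. For any Prover with abort probability $\gamma$ and any event $E\subseteq\R^d$,
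\[
\Pr[\out\in E]\le e^\epsilon\Pr[\mathsf{Train}(D')\in E]+\delta+\kappa\gamma.
\]
\end{theorem}

\begin{proof}
Acceptance follows from Lemma~\ref{lem:complete}. Condition on the history up to the commitment to $z$, and define $p$ and $z'$ as at the end of Section~\ref{sec:main}. By Lemmas~\ref{lem:sound} and~\ref{lem:damp}, the output lies in $E$ with probability at most $\int_E\varphi_{z'}+\kappa(1-p)$. The point $z'$ is within $2\rho$ of any mean used by $\mathsf{Train}(D')$. Fact~\ref{fact:gauss} therefore gives $\int_E\varphi_{z'}\le e^\epsilon\Pr[\mathsf{Train}(D')\in E]+\delta$. Now average over histories, using $\E(1-p)\le\gamma$.
\end{proof}

For example, let $n'=|D'|$ and choose $\rho$ so that the noise radius $\sigma\sqrt d$ equals the statistical scale $L/(\lambda\sqrt{n'})$. With $\kappa=\delta$, the protocol checks $O(\sqrt{n'd\ln(1/\delta)})$ gradients instead of $n'$.

\section{Discussion}

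\paragraph{Costs Other than Gradients}
In phase $i$ we have $T=128n_i^2$. Each audit thus has $O(\log n)$ rounds of challenges, and each walk performs $O(d\log n)$ arithmetic operations and comparisons on committed values. None of these involve the loss. The honest Prover evaluates $O(n^3)$ subgradients in the clear.

Both costs fall if $f$ is $H$-smooth. In that case we may set $T=1$ and $a=0$, and Lemma~\ref{lem:sound} still applies. Any $z$ with $\|z-c\|\le L/\lambda$ and $\|z-w^\circ\|\le3\lambda r/(H+\lambda)$ then passes with $\bar y=(\nabla G(z),0)$. Accelerated gradient descent followed by a projection finds such a point with $\tilde O(m\sqrt{1+H/\lambda})$ gradients. We may also require walks that visit the same interval to reuse its commitments, since this only restricts the Prover. A phase then has $O(q\log(2+m/q))$ committed vectors.

\paragraph{Current Limitations}
The dataset must still be committed once, at linear cost. The savings concern the proof that follows. They are polynomial when $d\le n^{1-\Omega(1)}$, but for $d\ge n$ they amount to a factor of order $\sqrt{\ln(1/\delta)}/\epsilon$, or $1/\epsilon$ in the setting $\kappa=\delta$. We have not implemented the protocol, optimized its constants, or analyzed finite precision, and we make no claim about running time in practice. The lower bounds do not apply to proof systems that exploit the description of a particular loss. Finally, we have not closed the $\ln^{1/4}(1/\delta)$ gap in high dimension, and we do not know whether $O(d)$ Gaussian RVs suffice.

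\section{Conclusion}

Certifying optimal-rate DP-SCO does not require a gradient for every example. For all Lipschitz convex losses, $O(\min\{\sqrt{nd},\epsilon n/\sqrt{\ln(1/\delta)}\})$ gradients and $d\log_2\log_2 n$ Gaussian RVs suffice, and black-box protocols cannot check many fewer gradients. Lemma~\ref{lem:damp} does not use convexity. It applies to any Gaussian mechanism whose input can be tested with exponentially decaying acceptance probability.

\section*{Impact Statement}

Cheaper certificates may make privacy claims easier to check. As with other certified DP protocols, the guarantee assumes that aborted runs are visible. A trainer that can restart in secret is not covered.

\appendix

\section{Extended Preliminaries}
\label{app:prelim}

\begin{fact}[\citealp{bun2016}]
\label{fact:gauss}
Consider two processes that each draw $w_i\sim\cN(z_i,\sigma_i^2I_d)$ for $i\in[k]$, where $z_i$ is a function of $w_1,\dots,w_{i-1}$. Suppose that on every common prefix their means $z_i$ differ by at most $\mu_i\sigma_i$, and let $\mu^2=\sum_i\mu_i^2$. Then their laws satisfy the DP inequality with parameters $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$. In our range of $\epsilon$ and $\delta$, they therefore satisfy it with $(\epsilon,\delta)$ whenever $\mu\le\epsilon/(2\sqrt{\ln(1/\delta)})$.
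\end{fact}

\begin{fact}[\citealp{lacoste2012}]
\label{fact:subgrad}
Let $G$ be $\lambda$-strongly convex on a closed convex set, with subgradients of norm at most $B$ there. Then $T$ steps of projected subgradient descent with weighted averaging return a point of the set whose value is within $2B^2/(\lambda(T+1))$ of the minimum.
\end{fact}

\begin{fact}[Online gradient descent; \citealp{zinkevich2003}]
\label{fact:ogd}
Let $a_1=0$, and let $a_{t+1}$ be the projection of $a_t-h_t/(B\sqrt T)$ onto the unit ball. Here $\|h_t\|\le B$, and $h_t$ may depend on $a_t$. Then $\frac1T\sum_{t\le T}\ip{h_t}{a_t-a}\le B/\sqrt T$ for all $\|a\|\le1$.
\end{fact}

\begin{fact}[Stability; \citealp{bousquet2002}]
\label{fact:stab}
Replacing one entry of $S$ moves $w^\circ=w^\circ(S,c,\lambda)$ by at most $2L/(\lambda m)$. If $S\sim P^m$ and $c,u$ are fixed, then
\[
\E F(w^\circ)-F(u)\le\frac\lambda2\|u-c\|^2+\frac{2L^2}{\lambda m}.
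\]
\end{fact}

To confirm these constants, let $w,w'$ minimize the two objectives $G,G'$. Strong convexity gives
\[
\lambda\|w-w'\|^2\le(G-G')(w')-(G-G')(w)\le\frac{2L}m\|w-w'\|.
\]
Exchanging a sample with a fresh one then bounds the expected generalization gap by $2L^2/(\lambda m)$. Finally, the empirical loss at $w^\circ$ is at most $G(w^\circ)\le G(u)$.

\section{Proofs}

For the audit, write $h(a)=\frac1m\sum_jh_j(a)$ and $Y(a)=\frac1m\sum_jY_j(a)=(h(a),\ip{h(a)}a)$. By \eqref{eq:G},
\begin{equation}
\label{eq:subgrad}
h(a)+\lambda ra\in\partial G(z+ra).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:complete}}
\label{app:complete}

\begin{proof}
The vector $\lambda(c-w^\circ)$ is a subgradient of an $L$-Lipschitz function, so $w^\circ$ lies in the ball of radius $L/\lambda$ around $c$. On this ball the subgradients of $G$ have norm at most $2L$. By Fact~\ref{fact:subgrad}, $T$ steps give a point $z$ in the ball with
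\[
G(z)-G(w^\circ)\le\frac{8L^2}{\lambda(T+1)}\le\lambda r^2.
\]
Strong convexity gives $\|z-w^\circ\|\le\sqrt2\,r\le\rho$.

Next run the iteration of Fact~\ref{fact:ogd} on the vectors $h(a_t)$ with $B=2L$, and set $(\bar h,\bar s)=\frac1T\sum_tY(a_t)$. Maximizing over the comparator $a$ gives
\[
\|\bar h\|+\bar s\le2L/\sqrt T\le\lambda r.
\]
By \eqref{eq:subgrad},
\[
\ip{h(a_t)+\lambda ra_t}{ra_t}\ge G(z+ra_t)-G(z)\ge-\lambda r^2.
\]
Hence $\ip{h(a_t)}{a_t}\ge-2\lambda r$ for every $t$. It follows that $\bar s\ge-2\lambda r$ and $\|\bar h\|\le3\lambda r$. Thus $\|\bar h\|+\bar s_+=\max\{\|\bar h\|,\|\bar h\|+\bar s\}\le3\lambda r$, and step [1] passes.

In step [2] the Prover reports the true averages of $Y(a_t)$ over each interval. In step [3] it commits to $a_t$. In step [4] it reports the true averages of $Y_j(a_t)$. All of these averages lie in $\cK$ by convexity, so every check passes. Each of the two iterations evaluates $Tm$ subgradients, and the answers are computed from the stored values.
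\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

\begin{proof}
Let $\Delta=\|z-w^\circ\|$. We may assume that $\Delta>\rho=4r$ and that step [1] passes. In particular $\Delta\le2L/\lambda$. Let $v=(z-w^\circ)/\Delta$ and define the linear functional
\[
\psi(h,s)=\ip hv+(r/\Delta)s.
\]
It is fixed before any challenge is drawn. It satisfies $|\psi|\le4L$ on $\cK$, and $\psi(\bar y)\le\|\bar h\|+\bar s_+\le3\lambda r$.

We first show that $\psi$ is large on every true value, whichever offset the Prover picks. Let $\|a\|\le1$ and $u=z+ra$, so that $u-w^\circ=\Delta v+ra$. Strong convexity, \eqref{eq:subgrad} and $0\in\partial G(w^\circ)$ give $\ip{h(a)+\lambda ra}{u-w^\circ}\ge\lambda\|u-w^\circ\|^2$. Therefore
\[
\Delta\,\psi(Y(a))=\ip{h(a)}{u-w^\circ}\ge\lambda\ip{\Delta v}{\Delta v+ra}\ge\lambda\Delta(\Delta-r),
\]
that is,
\begin{equation}
\label{eq:separate}
\psi(Y(a))\ge\lambda(\Delta-r).
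\end{equation}

Define the \emph{deficit} of a walk with current interval $I$ and current claim $y$ as
\[
\begin{cases}
\lambda(\Delta-r)-\psi(y)&\text{before step [3]},\\[2pt]
\psi\big(\frac1{|I|}\sum_{j\in I}Y_j(a)\big)-\psi(y)&\text{after step [3], starting from }I=[m].
\end{cases}
\]
As long as all checks pass, the deficit has the following properties.
\begin{itemize}
\item It starts at $\lambda(\Delta-\rho)$ or more, and it never exceeds $8L$.
\item Its conditional expectation is unchanged by a round of $\mathsf{Descend}$, by the averaging check and the linearity of $\psi$.
\item It does not decrease at step [3], by \eqref{eq:separate}.
\item It equals $0$ if step [5] passes.
\end{itemize}
Let $X_l\in[0,1]$ be the positive part of the deficit of walk $l$, divided by $8L$. Let $\Phi=\prod_{l\le q}(1-X_l)$, and set $\Phi=0$ after an abort.

Condition on the history and on all of the Prover's messages in one round. The challenges of the different walks are then independent. By Jensen's inequality, no $X_l$ decreases in expectation. Hence $\Phi$ is a supermartingale. It equals $1$ on acceptance, so
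\[
\Pr[\text{accept}]\le\Big(1-\frac{\lambda(\Delta-\rho)}{8L}\Big)^q\le\exp\Big(-\frac{q\lambda(\Delta-\rho)}{8L}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:damp}}
\label{app:damp}

\begin{proof}
Let $t=\|z-z'\|/\sigma$. The left side increases with $p$ and the right side decreases, so we may take $p=e^{-At}$. Under $\varphi_z$, the quantity $\ln(\varphi_z/\varphi_{z'})$ is distributed as $tZ+t^2/2$ with $Z\sim\cN(0,1)$. Using $(1-e^{-x})_+\le x_+$ and then $x_+\le e^{Ax}/A$, we get
\begin{align*}
\int(p\varphi_z-\varphi_{z'})_+
&=e^{-At}\,\E\big(1-e^{-t(Z+t/2-A)}\big)_+
\le te^{-At}\,\E(Z+t/2-A)_+\\
&\le\frac tA\,e^{-At}\,\E e^{A(Z+t/2-A)}
=\frac tA\,e^{-At/2}e^{-A^2/2}.
\end{align*}
On the other hand, $1-p=2e^{-At/2}\sinh(At/2)\ge Ate^{-At/2}$. The integral is therefore at most $A^{-2}e^{-A^2/2}(1-p)$, and $A\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
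\label{app:main}

\begin{proof}
\emph{Costs.} By \eqref{eq:alpha}, $k\ge1$ and $2^k<2\log_2(1/\alpha)\le\min\{\log_2n,\ 1/\alpha\}$. Hence $k\le\log_2\log_2n$, $k\le1/(2\alpha)$, and $n_i\ge n/2^{i+1}$ for all $i\le k$. The protocol uses $dk$ Gaussian RVs. Since $\lambda_i\sigma_i=4^{i-1}\alpha L/\sqrt d$, the number of gradient checks is
\[
\sum_iq_i\le\frac{32}3\cdot\frac{A\sqrt d}\alpha+k\le\frac{16\sqrt{d\ln(1/\kappa)}}\alpha.
\]

\emph{Well-behaved mechanisms are private.} Call a mechanism \emph{well-behaved} if it draws $w_i\sim\cN(z_i',\sigma_i^2I_d)$ for $i\in[k]$ and returns $w_k$, where:
\begin{itemize}
\item $z_i'$ is a function of $D$, of $w_1,\dots,w_{i-1}$, and of an independent random tape whose law does not depend on $D$; and
\item $\|z_i'-w^\circ(S_i,w_{i-1},\lambda_i)\|\le\rho_i$ always holds.
\end{itemize}
Fix the tape and a prefix $w_1,\dots,w_{i-1}$. On adjacent datasets the exact minimizers differ by at most $2\rho_i$ (Fact~\ref{fact:stab}), so the means differ by at most $4\rho_i$. We may therefore apply Fact~\ref{fact:gauss} with
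\[
\mu_i=\frac{4\rho_i}{\sigma_i}=\frac{4\sqrt d}{4^{i-1}\alpha n_i}\le\frac{32\sqrt d}{2^i\alpha n},
\qquad
\mu\le\frac{32}{\sqrt3}\cdot\frac{\sqrt d}{\alpha n}\le\frac\epsilon{2\sqrt{\ln(1/\delta)}}.
\]
Averaging over the tape shows that every well-behaved mechanism is $(\epsilon,\delta)$-DP.

\emph{Honest Prover.} By Lemma~\ref{lem:complete}, the honest execution is well-behaved and never aborts. This proves Correctness. The honest points $z_i$ do not depend on the challenges, and every proof succeeds for all challenges. The order of the messages depends only on public values. So the view of any Verifier can be generated from $w_k$ and the Verifier's own coins, which proves Honest-Curator DP.

\emph{The mechanism $M$.} Fix a Prover. We may take it to be deterministic, because both DP and \eqref{eq:dom} survive averaging over its coins. The mechanism $M(D)$ simulates this Prover on $D$ as follows.

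In phase $i$, let $z_i$ be the committed point, and let $p_i$ be the conditional probability that the audit accepts. Let $z_i'$ be the projection of $z_i$ onto the ball of radius $\rho_i$ around $w_i^\circ$. Using a fresh uniform variable from its tape, $M$ samples the audit's challenges \emph{conditioned on acceptance}. It then draws $w_i\sim\cN(z_i',\sigma_i^2I_d)$ and tells the Prover that the noise was $w_i-z_i$. If the Prover has aborted, or if $p_i=0$, then $M$ stops simulating and uses the exact minimizers as means in the remaining phases.

The conditioned challenges depend on $D$. For a fixed tape, however, they are functions of $D$ and the earlier outputs, and so is $z_i'$. Thus $M$ is well-behaved, and hence $(\epsilon,\delta)$-DP.

\emph{Proof of \eqref{eq:dom}.} Fix $D$ and $E\subseteq\R^d$. Consider a history $\tau$ that ends just after $w_i$ is drawn, or the initial history if $i=0$. Let $U(\tau)$ and $\Gamma(\tau)$ be the probabilities that the real protocol, continued from $\tau$, outputs a point of $E$ and aborts, respectively. Let $V(\tau)$ be the probability that $M$, continued from $\tau$, outputs a point of $E$. We show that $U\le V+\kappa\Gamma$ by backward induction on $i$.

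For $i=k$ we have $U\le\mathbf 1[w_k\in E]=V$. Now let $\tau$ end after phase $i-1$. If the Prover aborts before committing to $z_i$, or if $p_i=0$, then $U(\tau)=0$. Otherwise, Lemma~\ref{lem:sound} and the choice of $q_i$ give $p_i\le e^{-A\|z_i-z_i'\|/\sigma_i}$. Let $\E_\chi$ denote expectation over the challenges $\chi$ conditioned on acceptance, and let $\tau'=(\tau,\chi,w)$. Then
\begin{align*}
U(\tau)&=p_i\,\E_\chi\!\int U(\tau')\varphi_{z_i}(w)\,dw\\
&\le\E_\chi\!\int V(\tau')\,p_i\varphi_{z_i}(w)\,dw+\kappa p_i\,\E_\chi\!\int\Gamma(\tau')\varphi_{z_i}(w)\,dw\\
&\le\E_\chi\!\int V(\tau')\varphi_{z_i'}(w)\,dw+\kappa(1-p_i)+\kappa p_i\,\E_\chi\!\int\Gamma(\tau')\varphi_{z_i}(w)\,dw\\
&=V(\tau)+\kappa\Gamma(\tau).
\end{align*}
The first inequality is the induction hypothesis. The second is Lemma~\ref{lem:damp}, which applies because $0\le V\le1$, $A\ge1$ and $e^{-A^2/2}=\kappa$. The case $i=0$ is \eqref{eq:dom}.

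\emph{Dishonest-Curator DP.} Let $D,D'$ be adjacent and $E\subseteq\R^d$. Applying \eqref{eq:dom} to $D'$ and $\R^d\setminus E$ gives
\[
\Pr[M(D')\in E]\le\Pr[\out_{D'}\in E]+(1+\kappa)\gamma_{D'}.
\]
Combining this with \eqref{eq:dom} for $D$ and with the privacy of $M$,
\[
\Pr[\out_D\in E]\le e^\epsilon\big(\Pr[\out_{D'}\in E]+\gamma_{D'}\big)+\delta+\kappa\gamma_D+\kappa e^\epsilon\gamma_{D'}.
\]
This is the required bound for $E$. For $E\cup\{\bot\}$, add $\gamma_D$ to both sides. The term in parentheses equals $\Pr[\out_{D'}\in E\cup\{\bot\}]$, and the remaining coefficients sum to $1+\kappa(1+e^\epsilon)\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}
\label{app:utility}

\begin{proof}
Set $z_0=w^*$ and $R_0=R$, which agrees with the formula for $R_i$. Then $\E\|z_i-w_i\|^2\le R_i^2$ for $0\le i\le k$. The block $S_i$ is independent of $(z_{i-1},w_{i-1})$, and $F(z_i)\le F(w_i^\circ)+L\rho_i$. Fact~\ref{fact:stab} with $u=z_{i-1}$ therefore gives
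\[
\E F(z_i)-\E F(z_{i-1})\le\frac{\lambda_iR_{i-1}^2}2+\frac{3L^2}{\lambda_in_i}.
\]
Since $R_{i-1}^2/R_i=2^{7-3i}R$, the first term equals $16\cdot2^{-i}\alpha LR$. For the second, use $n_i\ge n/2^{i+1}$, $R_i\le R/16$ and $1/n\le\alpha^2$:
\[
\frac{3L^2}{\lambda_in_i}\le\frac{24LR_i}{2^i\alpha n}\le\frac32\cdot2^{-i}\alpha LR.
\]
Finally, $\E F(w_k)-\E F(z_k)\le LR_k\le\alpha LR/4$, because $2^{-2^k}\le\alpha$. The total is at most $(16+\frac32+\frac14)\alpha LR$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $M_f(D)$ denote the output of the honest execution with loss $f$ and dataset $D$.

\begin{lemma}
\label{lem:swap}
Let $|\cX|\ge2$, and suppose that the oracles for two losses $f,f'$ agree at all data points outside $\mathcal Y\subseteq\cX$. Let $\beta$ be the probability that the honest execution on $(f,D)$ queries a point of $\mathcal Y$. Then for every event $E\subseteq\R^d$,
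\[
\Pr[M_f(D)\in E]\le e^2\Pr[M_{f'}(D)\in E]+(1+e)\delta+(C+1)\beta.
\]
\end{lemma}

\begin{proof}
Let the true loss be $f'$. Consider the Prover that runs the honest strategy for $f$ on $D$, and the honest strategy for $f'$ on all other datasets. On $D$, couple this execution with the honest execution on $(f,D)$ by using the same coins. The two agree until $\mathcal Y$ is queried. Hence $\gamma_D\le\beta$ and $\Pr[\out_D\in E]\ge\Pr[M_f(D)\in E]-\beta$.

On an adjacent $D'\ne D$ the output is $M_{f'}(D')$, and $\gamma_{D'}=0$. Dishonest-Curator DP gives
\[
\Pr[M_f(D)\in E]-\beta\le e^\epsilon\Pr[M_{f'}(D')\in E]+\delta+C\beta.
\]
By Correctness, $\Pr[M_{f'}(D')\in E]\le e^\epsilon\Pr[M_{f'}(D)\in E]+\delta$. Now use $\epsilon\le1$.
\end{proof}

By translating and rescaling, assume that $w_0=0$, $R=1$ and $L=2$. All of our hard losses have the form
\[
f(w,x)=(\|w\|-1)_+-\ip{v_x}w,\qquad\|v_x\|\le1,
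\]
with one fixed subgradient rule for the first term. Let $\bar v=\E_{x\sim P}v_x$, and let $\hat w$ be the projection of the output onto the unit ball. The minimum of $F$ is $-\|\bar v\|$, it is attained in the unit ball, and projecting does not increase $F$. The risk guarantee thus implies
\begin{equation}
\label{eq:acc}
\E\big[\|\bar v\|-\ip{\bar v}{\hat w}\big]\le2\alpha.
\end{equation}

\begin{proof}[Proof of (i)]
Let $N$ be the largest odd integer that is at most $1/(128\alpha\sqrt m)$. Then $N\ge1$ and $N+1\ge1/(256\alpha\sqrt m)$. Also $mN\ge2$, because $\alpha\le1/400$. Let $P$ be uniform on $\cX=[m]\times[N]$, and let $D\sim P^n$.

Draw a table $b\in\{\pm1\}^{m\times N}$ uniformly among those whose row sums $s_1,\dots,s_m$ all lie in $\{\pm1\}$. Let $v_{(j,l)}$ be $b_{jl}$ times the $j$th basis vector. Then $\bar v=s/(mN)$, and
\[
\|\bar v\|-\ip{\bar v}{\hat w}
\ge\frac1{2N\sqrt m}\Big\|\hat w-\frac s{\sqrt m}\Big\|^2
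\ge\frac1{2N\sqrt m}\cdot\frac{\#\{j\in[m]:s_j\hat w_j\le0\}}m.
\]
For $J$ uniform on $[m]$, \eqref{eq:acc} gives $\Pr[s_J\hat w_J\le0]\le4\alpha N\sqrt m\le1/32$.

Form $b'$ by flipping one of the $(N+1)/2$ majority entries of row $J$, chosen uniformly. This negates $s_J$. The operation is reversible, so $(b',J)$ has the same law as $(b,J)$. Given $b$, the flipped entry is uniform among $m(N+1)/2$ entries and is independent of the honest execution on $b$. That execution therefore queries it with probability at most $2Q/(m(N+1))$.

Apply Lemma~\ref{lem:swap} to the losses given by $b$ and $b'$, with $E=\{w:s_J\hat w_J>0\}$. Under $b'$ this event is a sign error. Averaging gives
\[
\frac{31}{32}\le\frac{e^2}{32}+\frac{1+e}{16}+\frac{2(C+1)Q}{m(N+1)}.
\]
The last term must be at least $1/2$. Hence $(C+1)Q\ge m(N+1)/4\ge\sqrt m/(1024\alpha)$.
\end{proof}

\begin{proof}[Proof of (ii)]
If $\sqrt d<1000/\alpha$, then $m=\Omega(d)$ and (i) suffices. Assume that $\sqrt d\ge1000/\alpha$, and set
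\[
N=\Big\lfloor\frac{\sqrt d}{500\alpha}\Big\rfloor\ge\frac{\sqrt d}{1000\alpha}\ge\frac1{\alpha^2},
\qquad\nu=16\alpha,\qquad\Lambda=\frac{2\epsilon n}N.
\]
If $\alpha_*=1/\sqrt n$, our assumption gives $\sqrt{n/d}\le K$. In either case of the maximum defining $\alpha_*$, we obtain
\begin{equation}
\label{eq:Lambda}
\Lambda\le2000\,\epsilon n\alpha/\sqrt d\le2000K^2\sqrt{\ln(1/\delta)}.
\end{equation}
Since $\delta\le n^{-2}$, we have $ne^\Lambda\delta\le\exp(\Lambda-\frac12\ln(1/\delta))\le1/3$ once $n\ge n_K$.

\emph{The instance.} Draw $\phi\sim\cN(0,\nu^2I_d)$, and let $\theta=\tanh\phi$ coordinatewise. Given $\phi$, draw $u_1,\dots,u_N,u'\in\{\pm1\}^d$ independently from the product distribution with mean $\theta$. Draw uniform masks $\pi_1,\dots,\pi_N\in\{\pm1\}^d$, and let $y_j=u_j\odot\pi_j$ be the coordinatewise product. Each of the tuples $\pi$ and $y$, taken alone, is independent of $(\phi,u,u')$.

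Let $\cX=[N]\times\{\pm1\}^d$ and $v_{(j,\zeta)}=\zeta\odot\pi_j/\sqrt d$. Let $P$ be uniform on the $N$ points $(j,y_j)$. Then $\bar v=\bar u/\sqrt d$, where $\bar u=\frac1N\sum_ju_j$. The dataset consists of the points with indices $I_1,\dots,I_n$, drawn independently and uniformly from $[N]$. Let $J$ be a further uniform index, and define
\[
Z=\ip{\hat w}{u_J-\theta},\qquad|Z|\le2\sqrt d.
\]

\emph{Accuracy forces $\E Z\ge15$.} Given $\phi$, the probability of $u$ is $\prod_{j,l}e^{\phi_lu_{jl}}/(2\cosh\phi_l)$. The output depends on $\phi$ only through $u$. Differentiating a finite sum gives
\[
\frac\partial{\partial\phi_l}\E[\hat w_l\mid\phi]=\E\Big[\hat w_l\sum_j(u_{jl}-\theta_l)\,\Big|\,\phi\Big].
\]
Summing over $l$ and using Gaussian integration by parts, we get $N\,\E Z=\E\ip{\hat w}\phi/\nu^2$.

We have $\E\|\phi\|\ge\E\|\phi\|_1/\sqrt d\ge0.79\,\nu\sqrt d$. Since $|\tanh x-x|\le|x|^3/3$ and $\nu\le0.04$,
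\[
\E\|\bar u-\phi\|\le\sqrt{d/N}+\sqrt{15d}\,\nu^3/3\le0.07\,\nu\sqrt d.
\]
Together with \eqref{eq:acc}, these bounds give
\[
\E\ip{\hat w}\phi\ge\E\|\phi\|-2\,\E\|\bar u-\phi\|-2\alpha\sqrt d\ge\nu\sqrt d/2.
\]
Hence $\E Z\ge\sqrt d/(32\alpha N)\ge15$.

\emph{Two tail bounds.} Suppose that $\hat w'$ lies in the unit ball and is independent of $u_J$ given $(\phi,I,J)$. Then Hoeffding's inequality gives, for $t\ge0$,
\begin{equation}
\label{eq:hoeffding}
\Pr\big[\ip{\hat w'}{u_J-\theta}>t\ \big|\ \phi,I,J\big]\le e^{-t^2/2}.
\end{equation}
We remove the dependence on $u_J$ in two ways.

First, keep the dataset and replace $\pi_J$ by $y_J\odot u'$. The new loss and the dataset are functions of $y$, $(u_j)_{j\ne J}$, $u'$, $I$ and $J$, so \eqref{eq:hoeffding} applies to the new honest output. The loss changes only at points whose first component is $J$. The original execution is independent of $J$, so it queries such a point with probability at most $Q/N$. Applying Lemma~\ref{lem:swap} for each value of $(\phi,u,u',y,I,J)$ and averaging gives
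\begin{equation}
\label{eq:tail1}
\Pr[Z>t]\le e^2e^{-t^2/2}+4\delta+(C+1)Q/N.
\end{equation}

Second, keep the loss and replace $y_J$ by $u'\odot\pi_J$ in the dataset. The loss and the new dataset are functions of $\pi$, $(u_j)_{j\ne J}$, $u'$, $I$ and $J$, so \eqref{eq:hoeffding} applies again. At most $B=\#\{i:I_i=J\}$ entries change, and $B$ is binomial with parameters $(n,1/N)$. Group privacy for the honest mechanism gives
\begin{equation}
\label{eq:tail2}
\Pr[Z>t]\le\E[e^{\epsilon B}]\,e^{-t^2/2}+\delta\,\E[Be^{\epsilon(B-1)}]\le e^\Lambda\Big(e^{-t^2/2}+\frac{n\delta}N\Big),
\end{equation}
where we used $e^\epsilon-1\le2\epsilon$.

\emph{Combining the bounds.} Let $t_0=\sqrt{2\Lambda}$. Integrate \eqref{eq:tail1} over $0\le t\le t_0$ and \eqref{eq:tail2} over $t_0<t\le2\sqrt d$. We have $\int_{t_0}^\infty e^{\Lambda-t^2/2}dt\le\sqrt{\pi/2}$, $t_0\le e^\Lambda$, and $2\sqrt d/N\le2000\alpha\le5$. Therefore
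\[
15\le\E Z\le(e^2+1)\sqrt{\pi/2}+(4+5n)e^\Lambda\delta+\frac{t_0(C+1)Q}N\le11+3+\frac{t_0(C+1)Q}N.
\]
So $(C+1)Q\ge N/\sqrt{2\Lambda}$. The claim follows from $N\ge Q_*/(1000K)$ and \eqref{eq:Lambda}.
\end{proof}

\end{document}
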